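# A SHARP THRESHOLD FOR THE FAILURE OF COMPONENTWISE SEARCH FOR THE SQUARE-ROOT LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a high-dimensional regression model with Gaussian noise we study componentwise search (exact coordinate descent) for √LASSO, started at zero. Belloni, Chernozhukov and Wang proposed it as the counterpart of the usual LASSO algorithm, which always converges. We show that it can converge to a wrong point at their recommended penalty level, and we find the signal-to-noise ratio at which this becomes possible.

Suppose that $p\ge n^{1+\epsilon_0}$, that $\log p=o(n)$, that the penalty level $\lambda$ exceeds $\sqrt{2n\log p}$ by a fixed factor, and that $\lambda^2/(2n\log(p/n))\to\nu$. If the signal-to-noise ratio is below $\nu-1$, then for every design the search converges to the optimal value with probability tending to one. For each ratio above $\nu-1$ there are nearly orthogonal designs, with one relevant regressor, on which cyclic search fails with probability tending to one. On these designs √LASSO selects the true model. The search instead converges geometrically to an inconsistent fit that interpolates the noise.

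Choosing the components at random does not remove the problem. We prove this on a second design, which has repeated irrelevant regressors and a polylogarithmic signal-to-noise ratio.

## 1. Introduction

We work with the regression model
$$y_i=f_i+\sigma\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
in which $f_i$ is the value of an unknown function at the $i$th design point and the noise level $\sigma$ is unknown. The function is fitted by linear combinations of fixed regressors $x_i\in\mathbb R^p$, with $p$ much larger than $n$. Write $\mathbb E_n$ for the average over $i$, and let $\widehat Q(\beta)=\mathbb E_n[(y_i-x_i'\beta)^2]$.

The LASSO [15] attains the rate $\sigma\sqrt{s\log p/n}$ for $s$-sparse models under conditions on the design [5], but its penalty level depends on $\sigma$. The √LASSO estimator
$$\widehat\beta\in\arg\min_\beta F(\beta),\qquad F(\beta)=\sqrt{\widehat Q(\beta)}+\frac\lambda n\|\beta\|_1, \tag{1.2}$$
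attains the same rate with a pivotal penalty level [2, 3, 4, 14].

Belloni, Chernozhukov and Wang [3, Section 5.1 and Appendix F] also argue that the two estimators are about equally easy to compute. One of their three algorithms is componentwise search, which minimizes $F$ exactly in one coordinate at a time. It has closed-form steps and is used in statistical software [1]. They report running times and do not state a convergence theorem. We ask how far the parallel with LASSO extends.

For LASSO, coordinate descent converges to the optimal value for all data, in cyclic order [16] and in random order [11]. When the nonsmooth part of an objective is not separable, coordinate descent can stop at a point that is not optimal [7, 18]. The loss in (1.2) is nonsmooth where the residual vanishes, and for $\lambda<n$ every interpolant of the data is a fixed point of the search. The closest earlier work is that of Ndiaye et al. [10], who address the difficulties caused by vanishing residuals at small penalty levels by putting a floor under the estimate of $\sigma$.

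At the recommended penalty level, however, $\widehat Q(\widehat\beta)$ is close to $\sigma^2$, so the loss is smooth around the solution. Li et al. [9] use this fact to prove fast convergence of proximal methods. To fail in this regime, a search started at zero must fit an $n$-dimensional noise vector, although no regressor is correlated enough with the noise to pass the penalty threshold. We know of no earlier example in which this happens.

The paper has three results, all for Gaussian noise and under the growth conditions of Section 2. The first is a convergence guarantee for arbitrary designs. It applies when the signal-to-noise ratio $\mathbb E_n[f_i^2]/\sigma^2$ stays below $\nu-1$, where $\nu=\lim\lambda^2/(2n\log(p/n))$.

The second and main result is that the constant $\nu-1$ cannot be improved. Above it, cyclic search fails on designs whose correlations are of the same order as those of a matrix with independent Gaussian entries. Consequently, a penalty level that makes the search reliable on all such designs must depend on the unknown signal-to-noise ratio.

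The third result shows that independent uniform sampling of the components can also fail, on a design whose restricted eigenvalue tends to one.

## 2. Regression Model and Componentwise Search

Limits are taken as $n\to\infty$, and $a\lesssim b$ means that $a\le Cb$ for a constant $C$ free of $n$.

**Condition G.** *Model (1.1) holds with $\sigma>0$ and i.i.d. standard normal $\epsilon_i$. The regressors are fixed, and $\mathbb E_n[x_{ij}^2]=1$ for all $j$.*

**Condition P.** *We have $p\ge n^{1+\epsilon_0}$ for a constant $\epsilon_0>0$, and $\log p=o(n)$. The penalty level is nonrandom and satisfies*
$$\liminf\frac{\lambda^2}{2n\log p}>1,\qquad \frac{\lambda^2}{2n\log(p/n)}\to\nu<\infty .$$

Condition P implies $\nu>1$. It covers the asymptotic penalty of [3, (3.17)], with fixed constants, whenever $\log p=o(n)$ and $\log p/\log n$ has a limit in $(1,\infty]$.

Componentwise search starts at $\beta^{(0)}=0$. Step $k$ produces $\beta^{(k)}$ by minimizing $F$ over component $j_k$, with the other components held fixed. We consider three kinds of order.

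- The *cyclic* order repeats the sweep $1,\dots,p$.
- The *random* order draws the $j_k$ uniformly, independently of each other and of the data.
- An order is *fair* if, for some length, infinitely many windows of that length contain every index.

The cyclic order is fair, and the random order is fair almost surely.

### 2.1. Conditions on the Gram Matrix

For a sparse model $f_i=x_i'\beta_0$, let $T=\operatorname{supp}(\beta_0)$ and $s=|T|$. The prediction norm is $\|\delta\|_{2,n}^2=\mathbb E_n[(x_i'\delta)^2]$. The bounds in [3] depend on the design through the restricted eigenvalue
$$\kappa_{\bar c}=\min\left\{\frac{\sqrt s\,\|\delta\|_{2,n}}{\|\delta_T\|_1}:\ \|\delta_{T^c}\|_1\le\bar c\|\delta_T\|_1,\ \delta\ne0\right\}.$$

In both of our examples the regressors in $T$ are orthonormal. Taking the inner product of $x_i'\delta$ with $s^{-1/2}\sum_{k\in T}\operatorname{sign}(\delta_k)x_{ik}$ gives
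$$\kappa_{\bar c}\ge1-\bar c\,s\max_{k\in T,\,j\notin T}|\mathbb E_n[x_{ij}x_{ik}]|.$$
In both examples the right side tends to one for every fixed $\bar c$.

## 3. Penalty Levels that Guarantee Convergence

Fitting the noise requires coefficients of large $\ell_1$-norm. When their penalty exceeds $F(0)$, no descent method can reach an interpolant.

**Theorem 1 (Convergence Below the Threshold).** *Suppose that Conditions G and P hold, and that $\mathbb E_n[f_i^2]\le R\sigma^2$ for a constant $R<\nu-1$. Then, for any sequence of designs and any fair order,*
$$\inf_k\sqrt{\widehat Q(\beta^{(k)})}\ \ge\ \sigma\left(\frac{\sqrt\nu-\sqrt{1+R}}{\sqrt\nu-1}-o_P(1)\right).$$
*With probability tending to one, $F(\beta^{(k)})\to\min F$ as $k\to\infty$, and every limit point of the search solves (1.2).*

The theorem needs neither sparsity nor a condition on the Gram matrix. For designs with independent Gaussian entries, the $\ell_1$-norm needed to interpolate noise was studied in [17]. Our bound for arbitrary designs combines Šidák's inequality with Gaussian concentration, a device familiar from discrepancy theory [12].

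## 4. Failure of Componentwise Search

### 4.1. Cyclic Order

Apart from smoothness, Theorem 1 uses only that the objective does not increase. Its threshold is nevertheless exact.

**Theorem 2 (Failure Above the Threshold).** *Suppose that Condition P holds, and fix $R>\nu-1$. There is a sequence of normalized designs with*
$$\max_{j\ne k}|\mathbb E_n[x_{ij}x_{ik}]|\lesssim\sqrt{\log p/n}$$
*that has the following property. Let Condition G hold with $f_i=x_i'\beta_0=\theta x_{ip}$, where $\theta\ge\sigma\sqrt R$. Then, with probability tending to one:*

*(i) Problem (1.2) has a unique solution. Its support is $\{p\}$, and*
$$\|\widehat\beta-\beta_0\|_{2,n}\lesssim\sigma\sqrt{\log p/n},\qquad \widehat Q(\widehat\beta)=(1+o(1))\sigma^2.$$

*(ii) Cyclic search converges to a point $\beta^\infty$ that has $(1-o(1))p$ nonzero components and satisfies*
$$\widehat Q(\beta^\infty)=0,\qquad \|\beta^\infty-\beta_0\|_{2,n}=(1+o(1))\sigma,\qquad |\beta^\infty_p|\le\theta e^{-\sqrt{p/n}}.$$

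*(iii) For every number of sweeps $m\ge1$, we have $\|\beta^{(mp)}-\beta^\infty\|_1\le\theta e^{-m\sqrt{p/n}}$.*

The limit estimates $\sigma$ by zero and gives essentially no weight to the only relevant regressor. By (iii), the iterates barely move after the first sweep. A stopping rule based on their increments therefore does not reveal the failure.

The construction uses two groups of irrelevant regressors. The first, which we call the *funnel*, turns the residual toward the direction of the signal. It can do so as soon as $R>\nu-1$. The second, which we call the *trap*, then acquires positive coefficients. While those coefficients remain positive, a pass through the trap contracts every residual, whatever its direction. Each step is bounded by twice the residual norm. The remaining steps therefore have too small a total length either to change a sign in the trap or to recover the signal.

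**Corollary 1 (The Recommended Penalty).** *Let $\lambda=1.05\cdot1.1\sqrt n\,\Phi^{-1}(1-0.05/(2p))$, as recommended in [3]. Suppose that $\log p=o(n)$ and $\log p/\log n\to D\in(1,\infty]$. Then Theorems 1 and 2 apply with the threshold*
$$\nu-1=\frac{1.155^2}{1-1/D}-1 .$$

This follows from $\Phi^{-1}(1-0.05/(2p))\sim\sqrt{2\log p}$. The threshold is about $1.67$ for $p=n^2$, and about $0.33$ when $p$ grows faster than every power of $n$.

The threshold can also be read as a condition on $\lambda$. At signal-to-noise ratio $R$ we have $\mathbb E_n[y_i^2]/\sigma^2\to1+R$ in probability. Hence $\nu=1+R$ means that
$$\sigma\lambda\sim\sqrt{\mathbb E_n[y_i^2]}\,\sqrt{2n\log(p/n)} .$$
Apart from the form of the logarithm, this is the regularization obtained by replacing $\sigma$ with the root mean square of the response. Avoiding that conservative choice is one of the purposes of √LASSO.

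### 4.2. Random Order

Theorem 2 uses the ordering of the regressors. The next example does not.

**Theorem 3 (Failure in Random Order).** *Let $s=\lceil\log^2n\rceil$ and $p=n^3+s$, and suppose that Condition P holds. There are normalized designs and $s$-sparse models $f_i=x_i'\beta_0$, with $\mathbb E_n[f_i^2]=\sigma^2\log^4n$, that have the following properties. The relevant regressors are orthonormal. The others consist of $n^2$ copies of each of $n$ regressors. Any two regressors that are not copies of each other have correlation at most $4/\sqrt n$ in absolute value. Under Condition G, with probability tending to one:*

*(i) Problem (1.2) has a unique solution. Its support is $T$, and*
$$\|\widehat\beta-\beta_0\|_{2,n}\lesssim\sigma\sqrt{s\log p/n},\qquad \widehat Q(\widehat\beta)=(1+o(1))\sigma^2.$$

*(ii) The search in random order converges to a point $\beta^\infty$ with*
$$\widehat Q(\beta^\infty)=0,\qquad \|\beta^\infty-\beta_0\|_{2,n}=(1+o(1))\sigma,\qquad\|\beta^\infty_T\|_1\le\sigma/n.$$

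Repeated irrelevant regressors are explicitly allowed in the statistical theory of [4].

### 4.3. Scope of the Results

The examples concern the algorithm. They do not contradict the statistical bounds for the exact solution, and they do not apply to conic solvers or to the smoothed problem of [10]. They are asymptotic worst-case constructions. We do not treat warm starts or greedy selection of components, and we do not determine the exact threshold for the random order.

## Appendix A. Probability Inequalities

**Lemma 1.**

*(i) (Šidák [13].) A centered Gaussian vector $\xi$ satisfies $P(\max_j|\xi_j|\le x)\ge\prod_jP(|\xi_j|\le x)$.*

*(ii) (Gaussian concentration [6].) If $g$ is 1-Lipschitz and $\epsilon\sim N(0,I)$, then $P(g(\epsilon)\le Eg(\epsilon)-x)\le e^{-x^2/2}$ for $x\ge0$.*

*(iii) (Hoeffding [8].) Draw $m$ entries without replacement from a list in $[-c,c]$ that has mean zero. Their sum exceeds $x>0$ in absolute value with probability at most $2e^{-x^2/(2mc^2)}$.*

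*(iv) A coordinate $\xi$ of a uniform unit vector in $\mathbb R^d$ satisfies $P(|\xi|>x)\le2e^{-dx^2/2}$ for $x>0$. If $x\to0$ and $dx^2\to\infty$, then $P(\xi\ge x)\ge e^{-(1+o(1))dx^2/2}$.*

The upper bound in (iv) is the standard estimate for spherical caps. For the lower bound, integrate the density $c_d(1-t^2)^{(d-3)/2}$, where $c_d\asymp\sqrt d$, over $[x,x+d^{-1/2}]$.

## Appendix B. Technical Lemmas

Throughout the proofs $n$ is large and $\|\cdot\|$ is the Euclidean norm. Put
$$a_j=(x_{ij})_{i\le n}/\sqrt n,\qquad b=y/\sqrt n,\qquad e=\sigma\epsilon/\sqrt n,\qquad r=b-\sum_j\beta_ja_j,$$
$$\rho=\lambda/n,\qquad \ell=\log(p/n),\qquad L=n\rho^2,\qquad D_j(r)=\langle a_j,r\rangle-\rho\|r\|.$$
Then $\|a_j\|=1$ and $F(\beta)=\|r\|+\rho\|\beta\|_1$. Under Condition P we have $\rho\to0$, $\ell\asymp\log p$ and $L=(2\nu+o(1))\ell$. A prime denotes the value after a step.

**Lemma 2 (One Step).** *Let $\rho\le1/2$. Consider a step in component $j$, with increment $t=\beta_j'-\beta_j$. If $r=0$, then $t=0$. Otherwise the following hold.*

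*(a) For some subgradient $\varsigma\in\partial|\beta_j'|$, we have $\langle a_j,r'\rangle=\rho\varsigma\|r'\|$ and*
$$F(\beta)-F(\beta')\ \ge\ \|r\|-\|r'\|-\rho\varsigma t\ \ge\ \frac{(1-\rho^2)t^2}{2\|r\|}. \tag{B.1}$$

*(b) We have $\|r'\|\le(1-\rho^2)^{-1/2}\|r\|$ and $|t|\le|\langle a_j,r\rangle|+\rho\|r'\|\le2\|r\|$.*

*(c) If $\beta_j\ge0$ and $D_j(r)\ge0$, then $t\ge D_j(r)$ and $D_j(r')=0$. If also $\langle a_j,r\rangle\le\|r\|/2$, then $t\le(1+\rho)D_j(r)$.*

*Proof.* Let $z=\langle a_j,r\rangle$ and $\omega=\sqrt{\|r\|^2-z^2}$. The unique minimizer in component $j$ is
$$\beta_j'=\operatorname{sign}(\beta_j+z)\left(|\beta_j+z|-\frac{\rho\,\omega}{\sqrt{1-\rho^2}}\right)_+ .$$
If $r'\neq0$, the identity in (a) is the first-order condition. If $r'=0$, it is trivial. The first inequality in (B.1) is the subgradient inequality.

Since $r=r'+ta_j$, we have
$$\|r\|^2=(\|r'\|+\rho\varsigma t)^2+(1-\rho^2\varsigma^2)t^2.$$
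The second inequality in (B.1) now follows from $u-w\ge(u^2-w^2)/(2u)$, which holds for $u>0$.

Part (b) follows from $\|r'\|^2\le\omega^2+\rho^2\|r'\|^2$ and $t=z-\langle a_j,r'\rangle$.

In case (c), the update formula gives $D_j(r')=0$ and
$$t=z-\rho\sqrt{(\|r\|^2-z^2)/(1-\rho^2)}.$$
As a function of $z$, this expression vanishes at $\rho\|r\|$. Its derivative is at least $1$ for $z\ge0$, and at most $1+\rho$ for $z\le\|r\|/2$. ∎

**Lemma 3 (The Exact Solution).** *Suppose that Conditions G and P hold and that $s\rho^2\to0$. Let the columns $a_k$, $k\in T$, be orthonormal, and put $v=s^{-1/2}\sum_{k\in T}a_k$. Suppose that $b=\theta v+e$ with $\theta/\sigma$ bounded below by a positive constant, and that $|\langle a_j,v\rangle|\le2\rho$ for $j\notin T$.*

*Then, with probability tending to one, the solution of (1.2) is unique and has support $T$. It satisfies $\|\widehat\beta-\beta_0\|_{2,n}\le3\sigma\rho\sqrt s$ and $\widehat Q(\widehat\beta)=(1+o(1))\sigma^2$.*

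*Proof.* Let $e^\perp$ be the part of $e$ orthogonal to the columns in $T$, and set $\widehat\sigma=\|e^\perp\|/\sqrt{1-s\rho^2}$. Then $\widehat\sigma/\sigma\to1$ in probability. By the Gaussian tail bound, with probability tending to one, all of $|\langle a_j,e^\perp\rangle|$ and $|\langle a_j,e\rangle|$ are at most $\sigma\sqrt{2\log p/n}$.

Define $\widehat\beta_k=\theta/\sqrt s+\langle a_k,e\rangle-\rho\widehat\sigma$ for $k\in T$, and $\widehat\beta_j=0$ elsewhere. The entries in $T$ are positive and lie within $3\sigma\rho$ of $\theta/\sqrt s$. The residual is $\widehat r=e^\perp+\rho\widehat\sigma\sqrt s\,v$, and its norm is $\widehat\sigma$.

Put $u=\widehat r/\widehat\sigma$. Then $\langle a_k,u\rangle=\rho$ for $k\in T$. For $j\notin T$, Condition P gives
$$|\langle a_j,u\rangle|\le(1+o(1))\sqrt{2\log p/n}+2\rho^2\sqrt s<\rho .$$
Thus every $\beta$ satisfies
$$F(\beta)\ge\langle u,r\rangle+\rho\|\beta\|_1\ge\langle u,b\rangle=F(\widehat\beta).$$
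Equality forces $\beta_{T^c}=0$ and forces $r$ to be a multiple of $u$. Comparing the components along $e^\perp$ gives $r=\widehat r$, and hence $\beta=\widehat\beta$. ∎

## Appendix C. Proofs of Section 3

*Proof of Theorem 1.* By scaling we may take $\sigma=1$.

**Step 1 (The residual is bounded below).** Let $\mathcal K=\{w:\max_j|\langle a_j,w\rangle|\le\sqrt{2\ell}\}$. By Lemma 1(i),
$$P(\epsilon\in\mathcal K)\ge(1-e^{-\ell}/\sqrt\ell)^p\ge e^{-2n/\sqrt\ell}.$$
Apply Lemma 1(ii) to the distance from $\mathcal K$. It gives $E\operatorname{dist}(\epsilon,\mathcal K)\le2\sqrt n\,\ell^{-1/4}$. Hence there is a random vector $\zeta$ with
$$\|\zeta-e\|=o_P(1),\qquad \max_j|\langle a_j,\zeta\rangle|\le\sqrt{2\ell/n}=(1+o(1))\rho/\sqrt\nu .$$

Both $\|\zeta\|$ and $\langle\zeta,b\rangle$ equal $1+o_P(1)$. Also $F(0)=\|b\|\le\sqrt{1+R}+o_P(1)$. Uniformly on the level set $\{F\le F(0)\}$,
$$1+o_P(1)=\langle\zeta,r\rangle+\sum_j\beta_j\langle\zeta,a_j\rangle\le\|r\|+\frac{\sqrt{1+R}-\|r\|}{\sqrt\nu}+o_P(1).$$
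Rearranging gives the stated bound on the whole level set, which contains all iterates.

**Step 2 (Convergence).** With probability tending to one, $\|r\|$ is bounded away from zero on this compact level set. By (B.1), the increments of the search tend to zero.

Take infinitely many windows of fixed length that contain every index. Along a subsequence, all iterates in these windows converge to a single point $\beta^*$, with residual $r^*\ne0$. Passing to the limit in Lemma 2(a) gives
$$\langle a_j,r^*\rangle/\|r^*\|\in\rho\,\partial|\beta^*_j|\qquad\text{for every }j.$$
So $\beta^*$ minimizes $F$. Since $F(\beta^{(k)})$ is nonincreasing, the remaining claims follow. ∎

## Appendix D. Proofs of Section 4

*Proof of Theorem 2.* We construct a random design, independent of the noise, and derandomize it at the end.

**Step 1 (The design).** Fix a unit vector $v$ and set $a_p=v$. Identify $v^\perp$ with $\mathbb R^d$, where $d=n-1$. Every other column has the form
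$$\gamma v+\sqrt{1-\gamma^2}\,g,\qquad g\in\mathbb R^d,\quad\|g\|=1, \tag{D.1}$$
and we call $\gamma$ its loading. Let
$$K=\left\lfloor\frac{p-1-p/\ell^6}{2d}\right\rfloor,\qquad N=p-1-2dK.$$
Then $K\asymp p/n$ and $p/\ell^6\le N\le2p/\ell^6$.

*The funnel* consists of the first $N$ columns. Since $1/(1+R)<1/\nu$, we can choose constants $\tau_0$ and $\bar u$ such that
$$1-\sqrt{\frac R{1+R}}<\tau_0<1,\qquad u_0:=\sqrt{\tau_0(2-\tau_0)}<\bar u<\nu^{-1/2}.$$
Next choose a constant $\eta\in(0,1)$ so small that
$$(1+\eta)\tau_0<1,\qquad \bar u\sqrt{1-\eta}-(1+\eta)u_0\ge\eta .$$
Put $\tau_k=(1-\eta)^k\tau_0$ and $u_k=\sqrt{\tau_k(2-\tau_k)}$. Let $J=O(\log\ell)$ be the first index with $\tau_J\le\ell^{-6}$.

Split the funnel into consecutive stages $k=0,\dots,J-1$, each with at least $p/\ell^7$ columns. In stage $k$ the loading is $\gamma_k=\rho(1-(1+\eta)\tau_k)$. The vectors $g$ are independent and uniform on the sphere.

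*The trap* consists of the next $2K$ blocks of $d$ columns each. Their common loading is $\gamma=\rho(1+\delta)$, where $\delta=\ell^{-2}$. In block $k$ the vectors $g_1,\dots,g_d$ are the columns of $(-1)^kU_k$. The $U_k$ are independent, and uniformly distributed among the orthogonal matrices that fix the all-ones vector $\mathbf 1$. Thus each block uses an orthonormal basis, and this basis has sum $(-1)^k\mathbf 1$.

A column of $U_k$ equals $\mathbf 1/d$ plus a vector uniform on a sphere of radius less than one in $\mathbf 1^\perp$. So Lemma 1(iv) shows that every $g$, in the funnel or in the trap, satisfies
$$P\left(|\langle g,w\rangle|>4\sqrt{\log p/n}\,\|w\|\right)\le2p^{-4}\qquad\text{for each fixed }w. \tag{D.2}$$
Any two of the $g$'s are independent or orthogonal, and all loadings lie in $[0,2\rho]$. The correlation bound in the theorem therefore holds with probability tending to one. Lemma 3 gives (i).

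**Step 2 (The first pass through the funnel).** Let $\tau(r)=1-\langle v,r\rangle/\|r\|$. With probability tending to one, $\tau(b)\le\tau_0$. We show that stage $k$ takes us from $\tau\le\tau_k$ to $\tau\le\tau_{k+1}$.

Consider a step in stage $k$ with $\tau=\tau(r)\le\tau_k$. Its coefficient starts at zero and $F$ does not increase, so $\|r'\|\le\|r\|-\rho|t|$. Therefore
$$\langle v,r'\rangle-(1-\tau)\|r'\|\ge(\rho(1-\tau)-\gamma_k)|t|\ge\rho\eta\tau_k|t|.$$
In particular $r'\ne0$, and
$$\tau(r')\le\tau(r)-\rho\eta\tau_k|t|/\|r\|. \tag{D.3}$$
So $\tau$ never increases.

Let $\xi$ be the coordinate of $g$ along the projection of $r$ on $v^\perp$. If that projection vanishes, use any fixed direction. Call the step a *success* if $\sqrt{1-\gamma_k^2}\,\xi\ge\rho\bar u$.

Suppose that $\tau_{k+1}<\tau\le\tau_k$. Then the projection of $r/\|r\|$ has norm $\sqrt{\tau(2-\tau)}\ge\sqrt{1-\eta}\,u_k$. Also $\gamma_k(1-\tau)\ge\rho(1-(1+\eta)u_k^2)$. A success therefore gives
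$$\frac{D_j(r)}{\|r\|}\ge\rho u_k\left(\bar u\sqrt{1-\eta}-(1+\eta)u_k\right)\ge\rho\eta\,\ell^{-3}.$$
By Lemma 2(c) and (D.3), it lowers $\tau$ by at least $\rho^2\eta^2\ell^{-9}$. Hence $O(n\ell^8)$ successes complete the stage.

Each $g$ is independent of the residual that it meets, so the number of successes in a stage is binomial. By Lemma 1(iv), its mean is at least
$$p\,\ell^{-7}e^{-(\nu\bar u^2+o(1))\ell}=n\,e^{(1-\nu\bar u^2-o(1))\ell}\gg n\ell^8 .$$
By Chebyshev's inequality, all $J$ stages are completed with probability tending to one. The residual then enters the trap with $\tau(r)\le\ell^{-6}$.

**Step 3 (The first pass through the trap).** Write $r=\alpha v+w$ with $w\perp v$. Put
$$\bar\gamma=\sqrt{1-\gamma^2},\qquad \mu=(\gamma-\rho)/\bar\gamma\asymp\rho\,\ell^{-2}.$$
Within a block let $w_j=\langle g_j,w\rangle$, and let $\alpha_0$ be the value of $\alpha$ at the start of the block. We claim that, with probability tending to one, every block starts with
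$$\alpha_0>0,\qquad -\mu\alpha_0/4\le w_j\le2\mu\alpha_0\quad\text{for all }j. \tag{D.4}$$

At the first block, $\alpha_0>0$ and $\|w\|\le2\ell^{-3}\alpha_0$. So (D.2) gives $|w_j|=O(\mu\alpha_0/\ell)$, and (D.4) holds.

Assume (D.4) for some block. We show by induction that all of its increments lie in $[\mu\alpha_0/2,\,4\mu\alpha_0]$. Step $j$ subtracts $\gamma t$ from $\alpha$ and $\bar\gamma t$ from $w_j$, and leaves the other $w_i$ unchanged. As long as the increments so far lie in the stated interval, we have $\|w\|\le5\mu\alpha_0\sqrt n$. Since $n\rho\mu=O(1/\ell)$, it follows that
$$\alpha=\alpha_0(1+O(1/\ell)),\qquad 0\le\rho(\|r\|-\alpha)\le\frac{\rho\|w\|^2}{2\alpha}=O(\mu\alpha_0/\ell). \tag{D.5}$$
At the next column,
$$D_j(r)=\bar\gamma(\mu\alpha+w_j)-\rho(\|r\|-\alpha)\in[0.7\,\mu\alpha_0,\ 3\mu\alpha_0].$$
Lemma 2(c) completes the induction.

After step $j$ we have $D_j=0$, so (D.5) gives $w_j=-\mu\alpha_0(1+O(1/\ell))$. At the end of the block, therefore,
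$$w=-\mu\alpha\sum_jg_j+\zeta,\qquad\|\zeta\|=O(\mu\alpha\sqrt n/\ell).$$
The constants here are the same for all blocks.

The next basis has sum $-\sum_jg_j$ and is independent of $\zeta$. By (D.2), the coordinates of $w$ in that basis are $\mu\alpha(1+O(\ell^{-1/2}))$. This is (D.4) for the next block. The exceptional probabilities from (D.2) add up to at most $2p^{-3}$, which proves the claim.

Thus, in the first sweep, every trap coefficient receives a value of at least $\mu\|r\|/4$, where $r$ is the residual just before its step. The rest of the argument is deterministic.

**Step 4 (The trap contracts every residual).** Define
$$V(r)=\|r\|-\frac\rho\gamma\langle v,r\rangle,\qquad\text{so that}\qquad\frac\delta2\|r\|\le V(r)\le2\|r\| .$$
Consider a trap step that ends with a positive coefficient. By (B.1) with $\varsigma=1$,
$$V(r)-V(r')=\|r\|-\|r'\|-\rho t\ge\frac{(1-\rho^2)t^2}{2\|r\|}. \tag{D.6}$$

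Group the blocks into $K$ consecutive pairs. Suppose that all $2d$ steps of a pair end with positive coefficients. The incoming residual may be any nonzero vector. Let $V_0$ and $V_1$ be the values of $V$ before and after the pair, and let $\mathbf t$ be the vector of increments. Throughout the pair $\|r\|\le2V_0/\delta$, so (D.6) gives
$$V_0-V_1\ge\frac{\delta\|\mathbf t\|^2}{8V_0}. \tag{D.7}$$

Let $\bar r$ be the residual between the two blocks. Let $\mathbf D$ be the vector of the values $D_j(\bar r)$ over the $2d$ columns. We bound $\|\mathbf D\|$ from both sides.

For the upper bound, let $r_j$ be the residual just after step $j$, so that $D_j(r_j)=0$. Up to sign, $\bar r-r_j$ is a sum of terms $t_ia_i$ from the block containing $j$. The Gram matrix of that block is $(1-\gamma^2)I+\gamma^2\mathbf 1\mathbf 1^\top$. Hence
$$|D_j(\bar r)|\le|t_j|+\left(\gamma^2\sqrt d+\rho\sqrt{1+d\gamma^2}\right)\|\mathbf t\|,$$
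and so $\|\mathbf D\|\lesssim\ell\|\mathbf t\|$.

For the lower bound, put $h=\bar r-(\rho/\gamma)\|\bar r\|v$. Then $D_j(\bar r)=\langle a_j,h\rangle$. The $2d$ columns sum to $2d\gamma v$, so
$$|\langle v,h\rangle|\le\frac{\|\mathbf D\|}{\gamma\sqrt{2d}}.$$
Let $h^\perp$ be the projection of $h$ on $v^\perp$. Expanding it in either basis gives
$$\bar\gamma\|h^\perp\|\le\|\mathbf D\|+\gamma\sqrt d\,|\langle v,h\rangle|\le2\|\mathbf D\|.$$
Since $\gamma\sqrt d\to\infty$, we obtain $\|h\|\le3\|\mathbf D\|$. On the other hand, $\langle h,\bar r\rangle=\|\bar r\|V(\bar r)$, so $\|h\|\ge V(\bar r)\ge V_1$.

Together these bounds give $\|\mathbf t\|\gtrsim V_1/\ell$. By (D.7), there is a constant $c_1>0$ such that
$$V_1\le(1-c_1\ell^{-4})V_0. \tag{D.8}$$

**Step 5 (All later sweeps).** Two consecutive passes through the trap are separated by $N+1$ other steps. By Lemma 2(b), during these steps $V$ grows by a factor of at most
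$$\Gamma=(4/\delta)\,e^{(N+1)\rho^2},\qquad\text{where}\quad\log\Gamma=O\big(p/(n\ell^5)\big).$$
Set $q=\Gamma(1-c_1\ell^{-4})^{K-1}$. Then $q\le\exp(-c_2p/(n\ell^4))$ for a constant $c_2>0$. In particular, $q$ is smaller than every fixed power of $1/n$.

We prove by induction over the steps that every trap step ends with a positive coefficient. Step 3 covers the first sweep. For a trap column $j$, let $V_{j,m}$ be the value of $V$ just before its step in sweep $m$. Between two visits to $j$, the search traverses at least $K-1$ complete pairs of blocks. If the claim holds for all earlier steps, then (D.6) and (D.8) give
$$V_{j,m}\le q^{m-1}V_{j,1}.$$

By Lemma 2(b), the increment of $\beta_j$ in sweep $m$ is at most $4V_{j,m}/\delta$ in absolute value. The increments after the first sweep therefore total at most $8qV_{j,1}/\delta\le\mu V_{j,1}/16$. By Step 3, the first increment was at least $\mu V_{j,1}/8$. So $\beta_j$ stays above $\mu V_{j,1}/16>0$, which completes the induction.

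On first entering the trap we have $V\le2\|b\|$. Hence $V\le2\|b\|q^m$ during the $p$ steps that follow the $m$th pass through the trap. With probability tending to one, $\|b\|\lesssim\theta$. The total length of all steps after the $m$th pass is then at most
$$16\,p\,\ell^2\|b\|\,q^m\le\theta e^{-m\sqrt{p/n}}.$$

This proves that the search converges to a point with zero residual, and it proves (iii). It also bounds $|\beta_p^\infty|$, because component $p$ is first visited after the first pass. All $2dK=(1-o(1))p$ trap coefficients are positive in the limit. A zero residual means that $\|\beta^\infty-\beta_0\|_{2,n}=\|e\|=(1+o_P(1))\sigma$.

Finally, the event that the correlation bound and (i)–(iii) all hold has joint probability tending to one. By Fubini's theorem, there are fixed designs satisfying the correlation bound for which its probability over the noise tends to one.

The same designs work for all $\theta\ge\sigma\sqrt R$, by the following observation. The starting direction is $b/\|b\|=(1-\tau)v+\sqrt{\tau(2-\tau)}\,\omega$, where $\omega$ is uniform on the sphere of $v^\perp$ and independent of $\tau$. For each fixed $\tau\le\tau_0$, the failure probability in Steps 2 and 3 is $O(p^{-3})$, if we use the binomial Chernoff bound in Step 2. Write $\psi=\sqrt n\,\theta/\sigma$, and consider two ranges.

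- For $\psi\le n^2$, the direction is that of a $N(\psi v,I)$ vector. Its law is therefore 1-Lipschitz in $\psi$ in total variation. Apply Markov's inequality to the sum of the failure probabilities over a grid of mesh $n^{-1/2}$, which has $O(n^{5/2})$ points.
- For $\psi>n^2$, we have $\|b/\|b\|-v\|=O(n^{-3/2})$ with probability tending to one. Every funnel loading is at most $\rho(1-\ell^{-6})$. The first range can be extended to $\psi\le n\ell^7$, because $p^{-3}n^{3/2}\ell^7\to0$. Beyond both ranges the distance from $v$ is $o(\rho\ell^{-6})$. Then no funnel column moves, and (D.4) holds at the first block. The increments in that block, the vector $\zeta$ and all later quantities can still depend on $\tau$ and $\omega$. Step 6 handles this dependence.

**Step 6 (Uniformity for very large signals).** It remains to treat $\psi>\psi_1:=\max(n^2,n\ell^7)$. Let $\psi_2=\exp(p^2)$.

For $\psi_1<\psi\le\psi_2$, the logarithm of the tangent of the starting angle is $\log\chi_d-\log(\psi+Z)$, apart from an event of vanishing probability. Here $\chi_d$ is a chi variable and $Z$ is an independent standard normal. A shift of $\log\chi_d$ by $o(n^{-1/2})$ changes its law by $o(1)$ in total variation. So a grid of mesh $n^{-3/4}$ in $\log\psi$ suffices. It has $O(p^2n^{3/4})=o(p^3)$ points, and Markov's inequality applies as before.

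For $\psi>\psi_2$, add the starting point $b/\theta=v$ to the grid. In the first pass through the trap from this point, $\|r\|\ge2^{-p}$, all correlations $\langle a_j,r\rangle/\|r\|$ are $o(1)$, and all increments are at least $\mu2^{-p}/4$. Near this trajectory, each step is a 2-Lipschitz map of the residual. A perturbation of $b/\theta$ of size $O(\sqrt n/\psi_2)$ therefore changes each increment and each residual norm by a factor $1+o(1)$. Step 3 in fact gives increments of at least $(1/2-o(1))\mu\|r\|$, so the bound $\mu\|r\|/4$ persists. This is all that Steps 4 and 5 use. ∎

*Proof of Theorem 3.* Here $L\asymp\log n$.

**Step 1 (The design).** Let $v=\mathbf 1/\sqrt n\in\mathbb R^n$, and let
$$A=\sqrt{1-\rho^2}\,(I-vv^\top)+\sqrt{1-\rho^2+L}\;vv^\top .$$
Its columns $a_1,\dots,a_n$ are unit vectors with pairwise inner products $\rho^2$. Include $n^2$ copies of each. We call the copies of $a_j$ *class $j$*.

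For $k=1,\dots,s$, let $\varphi_k(i)=\sqrt{2/n}\cos(\pi k(i-\frac12)/n)$. These vectors are orthonormal and orthogonal to $v$. Put $\psi_k=\varphi_k-s^{-1}\sum_l\varphi_l$. The relevant columns are
$$h_k=v/\sqrt s+\psi_k .$$
They are orthonormal, and $s^{-1/2}\sum_kh_k=v$. Directly from the definitions,
$$\|\psi_k\|_\infty\le\frac3{\sqrt n},\qquad\|Ah_k\|_\infty\vee\|A^{-1}h_k\|_\infty\le\frac4{\sqrt n},\qquad 0\le\langle a_j,v\rangle\le2\rho. \tag{D.9}$$
Take $b=\theta v+e$ with $\theta=\sigma\log^2n$. The correlation bound follows from (D.9), and Lemma 3 gives (i).

**Step 2 (Steps in irrelevant columns).** Write $r=Az$, and put
$$S=\sum_jz_j,\qquad V=\|r\|-\rho S,\qquad\tilde\rho=\frac\rho{1-\rho^2}.$$
We have $\|r\|^2=(1-\rho^2)\|z\|^2+\rho^2S^2\le(1+L)\|z\|^2$. It follows that
$$\frac{\|r\|}{3L}\le V\le2\|r\|,\qquad D_j=(1-\rho^2)(z_j-\tilde\rho V),\qquad\sum_jz_jD_j=\|r\|V. \tag{D.10}$$
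By the Cauchy–Schwarz inequality, the vector $\mathbf D=(D_j)_{j\le n}$ has norm at least $\sqrt{1-\rho^2}\,V$. If $z\ge0$, its positive part obeys the same bound.

A step in a column of class $j$ subtracts $t$ from $z_j$ and leaves the other entries of $z$ unchanged. Let $\beta$ denote the coefficient of that column. We use two cases.

*Case P: $\beta'>0$.* Then $z_j'=\tilde\rho V'$, and (D.6) holds for the present $V$.

*Case N: $\beta\ge0$ and all entries of $z$ are positive.* We claim that $\beta'\ge0$. If not, Lemma 2(a) gives $(1-\rho^2)z_j'=-\rho(\|r'\|+\rho S')\le0$. This contradicts $\beta'+z_j'=\beta+z_j>0$.

Therefore $V-V'=F-F'$, and (D.6) holds again. Moreover,
$$z_j'=\tilde\rho V'\quad\text{or}\quad z_j'=z_j+\beta\ge z_j. \tag{D.11}$$
In particular, $z$ stays positive.

A *round* is a run of steps in irrelevant columns that visits every class. Suppose that the steps of a round are all in Case P or all in Case N. Let $V_0$ be the value of $V$ at its start and $\Delta$ the decrease of $V$ over it. We claim that
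$$\Delta\ge\frac{V_0}{7L}. \tag{D.12}$$
Let $t_j$ be the increment at the first visit to class $j$, and let $\mathbf D$ be evaluated at the start of the round. By (D.6) and (D.10),
$$\Delta\ge\frac{(1-\rho^2)\|\mathbf t\|^2}{6LV_0}.$$

In Case N, $D_j$ does not decrease before class $j$ is visited. So Lemma 2(c) gives $|t_j|\ge(D_j)_+$, and (D.12) follows.

In Case P, we have $|(1-\rho^2)t_j-D_j|\le\rho\Delta$. So $\|\mathbf t\|\ge\sqrt{1-\rho^2}\,V_0-\sqrt L\,\Delta$. If (D.12) failed, this would give $\|\mathbf t\|\ge(1-o(1))V_0$, contradicting the last display.

By Lemma 2(b) and (D.10), a step in a relevant column multiplies $V$ by at most $12L$.

**Step 3 (Properties of the random order).** Cut time into blocks of $H=\lceil10n\log n\rceil$ steps. Put $M=\lceil\log^3n\rceil$ and $B=\lceil2p\log p\rceil$. We use the following terms.

- A block is *clean* if it is a round.
- A block is *central* if it and the $M$ blocks on each side of it are clean.
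- A clean block is *closed* by the column whose visit first completes the set of classes.

Let $Y_i=1-1/(7L)$ if block $i$ is clean. Otherwise let $Y_i$ be $12L$ raised to the number of relevant steps in the block. With probability tending to one, the following four properties hold.

(a) *Among the first $B+M$ blocks, each block visits every class. Each relevant step in them is preceded by at least $M$ clean blocks since the previous relevant step, or since the start.*

A block misses a class with probability at most $n^{-8}$, and $(B+M)n^{-8}\to0$. The remaining failure probability is at most
$$MHs/p+(B+M)(M+2)H^2(s/p)^2=o(1).$$

(b) *At each time in these blocks, list the classes as $\pi_1,\dots,\pi_n$, from the least to the most recently visited, breaking ties at random. Then, for all $m$ and $k$,*
$$\Big|\sum_{i\le m}\psi_k(\pi_i)\Big|\le12\sqrt{m\log n/n}.$$

At a fixed time, $\pi$ is a uniform permutation, and the entries of $\psi_k$ sum to zero. By Lemma 1(iii), each inequality fails with probability at most $2n^{-8}$. There are $O(n^5\log^4n)$ of them.

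(c) *Every irrelevant column closes some central block among the first $B$.*

By Markov's inequality, at least $3B/4$ of these blocks are central with probability tending to one. Given which blocks are clean, their closing columns are independent and uniform, by symmetry. So some column is missed with conditional probability at most $pe^{-3B/(4p)}\to0$.

(d) *For all $0\le i\le B+M$, we have $Z_i:=\sum_{l>i}Y_{i+1}\cdots Y_l\le n^4$.*

The $Y_i$ are i.i.d., and
$$EY_i\le(1+12Ls/p)^H-\frac{P(\text{block }i\text{ is clean})}{7L}\le1-\frac1{8L}.$$
So $EZ_i\le8L$. Now apply Markov's inequality and a union bound.

**Step 4 (Case N holds during the first $B+M$ blocks).** Consider the property
$$z_j\ge\tilde\rho V>0\qquad\text{for all }j. \tag{D.13}$$
Initially $z=A^{-1}b$. The noise contributes $O_P(\sigma\sqrt{\log n/n})$ to the entries of $z$, uniformly in $j$. Hence $z_j=(1+o_P(1))\theta/(n\rho)$, uniformly in $j$, and
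$$V\le\frac{\|z\|^2}{2\rho S}=(1+o_P(1))\frac\theta{2L}.$$
So (D.13) holds at the start with probability tending to one.

Suppose that (D.13) holds and that the irrelevant coefficients are nonnegative. By Lemma 2(c), an irrelevant step then has $t\ge0$, sets $z_j'=\tilde\rho V'$, and preserves (D.13).

Now consider a relevant step. Suppose that (D.13) has held since the start of a clean block, with no relevant step in between. Then each $z_j$ equals $\tilde\rho$ times the value of $V$ just after the last visit to class $j$. Hence $z_{\pi_1}\ge\dots\ge z_{\pi_n}>0$. Summation by parts and (b) give
$$|\langle\psi_k,z\rangle|\le12\sqrt{\frac{\log n}n}\sum_mz_{\pi_m}(\sqrt m-\sqrt{m-1})\lesssim\frac{\log n}{\sqrt n}\|z\| .$$

We have $\langle h_k,r\rangle=\langle v,r\rangle/\sqrt s+\sqrt{1-\rho^2}\,\langle\psi_k,z\rangle$. So Lemma 2(b) gives $|t|\le2\|r\|/\sqrt s$. Let $V_-$ be the value of $V$ just before this step. By (D.9) and (D.10), each $z_j$ changes by at most
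$$\frac{24LV_-}{\sqrt{ns}}=24\rho V_-\sqrt{L/s}\le\frac{\tilde\rho V_-}2 .$$

Thus $z$ stays positive, and Case N continues to apply. By (D.11), we have $z_j\ge\tilde\rho\min(V,V_-/2)$ until the next relevant step. Just after the present step, $V\le12LV_-$. By (D.12), $M-1$ clean blocks bring $V$ below $V_-/2$, which restores (D.13).

By (a), the hypothesis made above then holds at the next relevant step. It also holds at the first one. Induction shows that Case N applies throughout the first $B+M$ blocks. It also shows that (D.13) holds at the start of each central block among the first $B$.

**Step 5 (Case P holds from then on).** Let $V_i$ be the value of $V$ at the end of block $i$. Put
$$\omega_n=\left(1-\frac1{7L}\right)^M,$$
which is smaller than every fixed power of $1/n$.

We prove by induction that every irrelevant step after block $B+M$ is in Case P. Assume this for all steps before a given one. Up to that step, each completed block $l$ multiplies $V$ by at most $Y_l$, and $V\le2Y_lV_{l-1}$ within block $l$. Fix $i\le B+M$. By Lemma 2(b) and (d), the steps after block $i$, up to and including the given one, have total length at most
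$$12LHZ_iV_i\le n^6V_i. \tag{D.14}$$

Take any irrelevant column, and let $j$ be its class. By (c), it closes a central block $i\le B$. At that step $z_j$ falls from at least $\tilde\rho V_{i-1}$ to at most $\tilde\rho(1-1/(7L))V_{i-1}$. So the coefficient of the column becomes at least $\tilde\rho V_{i-1}/(7L)$.

This coefficient does not decrease before the end of block $i+M$, because (D.13) persists until then. By (D.14), it subsequently changes by at most
$$n^6\omega_nV_{i-1}<\frac{\tilde\rho V_{i-1}}{14L}.$$
It therefore remains positive, which completes the induction.

The bounds leading to (D.14) now hold for the entire run. They show that both the step lengths and the residual norms are summable. So the search converges to a point with zero residual, whose prediction error is $\|e\|=(1+o_P(1))\sigma$.

No relevant step occurs in the first $M$ blocks. Hence
$$\|\beta_T^\infty\|_1\le n^6V_M\le2n^6\omega_n\|b\|\le\sigma/n. \qquad∎$$
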